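# A Short Proof of the Loss Bound for Market Making with Linear Constraints

Claude

*Autonomous unpublished manuscript*

Dudík, Lahaie and Pennock introduced a market maker that removes arbitrage using linear constraints valid in every outcome. Their main theorem bounds its loss by an initial Bregman divergence minus the total cost improvement from arbitrage removal. This paper proves the theorem at full strength from the definitions, with one potential function and one line of inequalities. The argument covers partial arbitrage removal, updates that sell back earlier purchases, and constraints generated during trading. It uses the same two elementary inequalities as the original proof, but avoids computing and rearranging a formula for the loss.

Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

General Terms: Economics, Theory

Additional Key Words and Phrases: Prediction market, bounded loss, arbitrage, potential function

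## 1. INTRODUCTION

Suppose that an election market quotes 80 cents for "Democrats carry Florida, Ohio and Pennsylvania" and 50 cents for "Democrats carry Ohio". Anyone who sells the first security and buys the second earns at least 30 cents without knowing anything about the election. The market maker of Dudík et al. [2012] makes such trades itself. It stores logical relations as linear constraints, and after each sale it adjusts its own holdings of the corresponding bundles.

Their main theorem [Dudík et al. 2012, Thm. 3.1] says that the loss bound of the underlying market, a Bregman divergence, survives these adjustments and improves by the total amount that they save. The constraints must hold in every outcome and the holdings must stay non-negative. The initial prices need not be coherent, and the adjustments need not be optimal.

The original proof is a chain of seven relations that derives a closed form for the loss and regroups it until two inequalities apply. The proof here starts from a different point: *write the Bregman divergence using the cost that the market maker actually charges*. The resulting quantity behaves like a budget. Both the losses and the savings are paid out of it, and it cannot be overdrawn.

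Later work contains two other short lines of reasoning, each for a narrower protocol. Kroer et al. [2016, Sec. 4] regard each adjustment as a trade that cannot lose money, and then appeal to the loss bound of the underlying market. Their linear-constraint steps only buy bundles. The original protocol also allows selling them back, and such a step can lose money (Sec. 4.1). Dudík et al. [2014, Sec. 4.1] and Dudík et al. [2021] minimize over the holdings exactly, which gives an ordinary cost function. This excludes partial updates, and both papers cite the 2012 analysis for the fact that the loss guarantee is preserved.

The ingredients of the proof are known. Potential functions are a standard device of amortized analysis [Tarjan 1985]. Paying traders for improvements in a score goes back to Hanson [2003], and loss bounds through convex conjugates appear in Abernethy et al. [2011]. The closest precedent is Dudík et al. [2014, Sec. 2.5], who write a trader's payoff as a decrease in divergence. At exactly optimal holdings, the potential below is the divergence of their linearly constrained market. As I recall, they also give the decomposition in Eq. (5) for that case, and I claim no novelty for it. The step taken here is to use this potential at *arbitrary* non-negative holdings, so that it accounts for sales and adjustments alike.

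## 2. PRELIMINARIES

This section and Sec. 3.1 contain only definitions, in the notation of Dudík et al. [2012].

### 2.1. Cost-based market making

Fix a set of outcomes $\Omega$, possibly infinite, and a finite set of securities $\mathcal I$. In outcome $\omega$, a bundle $\boldsymbol\delta\in\mathbb R^{\mathcal I}$ pays $\boldsymbol\delta\cdot\boldsymbol\phi(\omega)$, where $\boldsymbol\phi:\Omega\to\mathbb R^{\mathcal I}$ is the *payoff function*. A vector $\boldsymbol\theta\in\mathbb R^{\mathcal I}$ tracks the shares sold, and charges are derived from a *cost function* $C:\mathbb R^{\mathcal I}\to\mathbb R$.

The source takes $C$ to be convex and differentiable. Neither its proof nor this one uses those properties, so $C$ is arbitrary here.

### 2.2. Convex conjugate and Bregman divergence

The *conjugate* of $C$ and the *mixed Bregman divergence* are

$$R(\boldsymbol\mu)=\sup_{\boldsymbol\theta\in\mathbb R^{\mathcal I}}\,[\boldsymbol\theta\cdot\boldsymbol\mu-C(\boldsymbol\theta)]\ ,\tag{1}$$

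$$D(\boldsymbol\mu\|\boldsymbol\theta)=R(\boldsymbol\mu)+C(\boldsymbol\theta)-\boldsymbol\theta\cdot\boldsymbol\mu\ .\tag{2}$$

Both may equal $+\infty$.

## 3. MARKET MAKING WITH LINEAR CONSTRAINTS

After the protocol is recalled, Sec. 3.2 gives the complete proof. Sec. 3.3 compares it with the earlier arguments.

### 3.1. Arbitrage removal

Let $\mathcal K$ be a finite index set. The constraints are given by $\mathbf A\in\mathbb R^{\mathcal I\times\mathcal K}$ and $\mathbf b\in\mathbb R^{\mathcal K}$ such that

$$\mathbf A^\top\boldsymbol\phi(\omega)\ge\mathbf b\quad\text{for all }\omega\in\Omega\ .\tag{3}$$

This is equivalent to the source's requirement that the constraints hold on the convex hull of the payoff vectors. Each column $\mathbf a_k$ is thus a bundle that always pays at least $b_k$. The market maker holds $\eta_k\ge0$ units of it and charges according to the *extended cost*

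$$\tilde C(\boldsymbol\theta,\boldsymbol\eta)=C(\boldsymbol\theta+\mathbf A\boldsymbol\eta)-\mathbf b\cdot\boldsymbol\eta\ .$$

> **ALGORITHM 1:** The protocol of Dudík et al. [2012]
>
> Start from any $\boldsymbol\theta^0$ and from $\boldsymbol\eta^0=\mathbf 0$. Each round $t=1,\dots,T$ has two steps.
>
> *Sale.* A trader buys $\boldsymbol\delta^t$, so that $\boldsymbol\theta^t=\boldsymbol\theta^{t-1}+\boldsymbol\delta^t$, and pays
> $$c^t=\tilde C(\boldsymbol\theta^t,\boldsymbol\eta^{t-1})-\tilde C(\boldsymbol\theta^{t-1},\boldsymbol\eta^{t-1})\ .$$
>
> *Update.* The market maker picks any $\boldsymbol\eta^t\ge\mathbf 0$ with non-negative improvement
> $$\Delta^t=\tilde C(\boldsymbol\theta^t,\boldsymbol\eta^{t-1})-\tilde C(\boldsymbol\theta^t,\boldsymbol\eta^t)\ .$$

The loss in outcome $\omega$ is payouts minus receipts: $\mathit{loss}(\omega)=\sum_{t=1}^T[\boldsymbol\delta^t\cdot\boldsymbol\phi(\omega)-c^t]$.

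### 3.2. Market maker's loss

THEOREM 3.1 (THM. 3.1 OF DUDÍK ET AL. [2012]). *Under Eq. (3), every run of Algorithm 1 and every outcome $\omega$ satisfy*

$$\mathit{loss}(\omega)\le D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)-\sum_{t=1}^T\Delta^t\ .$$

PROOF. Write $\mathbf z=\boldsymbol\phi(\omega)$ and assume $R(\mathbf z)<\infty$, as otherwise the bound is infinite. Replace $C$ by $\tilde C$ in the definition of $D$:

$$V(\boldsymbol\theta,\boldsymbol\eta)=R(\mathbf z)+\tilde C(\boldsymbol\theta,\boldsymbol\eta)-\boldsymbol\theta\cdot\mathbf z\ .$$

The potential $V$ starts at $D(\mathbf z\|\boldsymbol\theta^0)$. Sale $t$ subtracts $\boldsymbol\delta^t\cdot\mathbf z-c^t$ from it and update $t$ subtracts $\Delta^t$, for a total of $\mathit{loss}(\omega)+\sum_t\Delta^t$. This total is at most the starting value, because $V$ is never negative:

$$R(\mathbf z)+\tilde C(\boldsymbol\theta,\boldsymbol\eta)\ \ge\ (\boldsymbol\theta+\mathbf A\boldsymbol\eta)\cdot\mathbf z-\mathbf b\cdot\boldsymbol\eta\ \ge\ \boldsymbol\theta\cdot\mathbf z\ ,\tag{4}$$

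first by Eq. (1), and then by Eq. (3) and $\boldsymbol\eta\ge\mathbf 0$. □

### 3.3. Comparison with earlier arguments

The original proof tracks the loss alone. The receipts $c^t$ do not telescope, since $\boldsymbol\eta$ changes between sales. That proof therefore substitutes $\Delta^t$ to align the indices, collapses the sum, expands $\tilde C$ at both ends, adds and subtracts $(\mathbf A\boldsymbol\eta^T)\cdot\mathbf z$, applies the inequalities, and reassembles $D$.

The sum of the loss and the improvements needs no such preparation, because each of its terms is a difference of $V$ by definition. The two halves of the argument also separate. The accounting never mentions $\mathbf A$ or $\mathbf b$, and Eq. (4) never mentions the trading history.

One can also extend the reasoning of Kroer et al. [2016] to the full protocol. Viewed as a trade against $C$, update $t$ earns

$$\Delta^t+(\boldsymbol\eta^t-\boldsymbol\eta^{t-1})\cdot(\mathbf A^\top\mathbf z-\mathbf b)\ .$$

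This may be negative, but its sum over $t$ is at least $\sum_t\Delta^t$. That route needs the loss bound for the underlying market, a simulation of the updates by an extra trader, this profit formula, and a second telescoping sum. The proof in Sec. 3.2 needs none of the four, and it gives the underlying bound as the case $\boldsymbol\eta\equiv\mathbf 0$.

What all three arguments share is the pair of inequalities in Eq. (4). Their slacks add up to the potential:

$$V(\boldsymbol\theta,\boldsymbol\eta)=D(\mathbf z\|\boldsymbol\theta+\mathbf A\boldsymbol\eta)+\boldsymbol\eta\cdot(\mathbf A^\top\mathbf z-\mathbf b)\ .\tag{5}$$

When $R(\mathbf z)<\infty$, neither can be dispensed with. The first is equivalent to the case $T=1$, $\boldsymbol\eta^1=\mathbf 0$ of the theorem.

The second restates the hypothesis $\mathbf A^\top\mathbf z\ge\mathbf b$, without which the theorem fails. To see this, suppose $\mathbf a_k\cdot\mathbf z<b_k$. Let the first trader buy $-s\mathbf a_k$, and let the market maker raise $\eta_k$ to $s$. By Eq. (5), the potential ends at $D(\mathbf z\|\boldsymbol\theta^0)-s(b_k-\mathbf a_k\cdot\mathbf z)$, which is negative for large $s$. The update is then permitted, since $V(\boldsymbol\theta^1,\mathbf 0)\ge0$, and the bound is violated.

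## 4. CONJUNCTION MARKET

This section illustrates the proof on the election example and checks that it covers constraint generation.

### 4.1. Selling back an arbitrage bundle

Let security 1 be the three-state conjunction from the introduction and security 2 the Ohio event. Price them by independent logarithmic market scoring rules,

$$C(\boldsymbol\theta)=\log_2(1+2^{\theta_1})+\log_2(1+2^{\theta_2})\ .$$

The first event implies the second, which gives the constraint $\mathbf a=(-1,1)$, $b=0$. Suppose the Democrats carry Ohio but lose Florida. Then $\mathbf z=(0,1)$ and $R(\mathbf z)=0$.

In Table I, a trader buys two shares of the conjunction and later sells them. Both updates minimize the extended cost exactly.

*Table I. A two-round run. The last two columns are exponentiated.*

| After | $\boldsymbol\theta$ | $\eta$ | $2^{V}$ | $2^{D(\mathbf z\Vert\boldsymbol\theta+\eta\mathbf a)}$ |
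|---|---|---|---|---|
| start | $(0,0)$ | 0 | 4 | 4 |
| sale 1 | $(2,0)$ | 0 | 10 | 10 |
| update 1 | $(2,0)$ | 1 | 9 | 9/2 |
| sale 2 | $(0,0)$ | 1 | 9/2 | 9/4 |
| update 2 | $(0,0)$ | 0 | 4 | 4 |

Viewed as a trade against $C$, the second update loses $\log_2(16/9)$, and the ordinary divergence rises by that amount. So the full theorem cannot be proved by arguing that every update is profitable. The potential $V$ still falls by exactly $\Delta^2=\log_2(9/8)$.

### 4.2. Generated constraints and new securities

In the conjunction market of Dudík et al. [2012], constraints and groups of securities are created as trading proceeds. A new constraint satisfies Eq. (3) and enters with $\eta_k=0$. A new group adds a separate term to $C$ and has zero coefficients in the existing constraints.

Given a finite run, regard everything that it eventually creates as present from the start, with each group in its opening state. Before its creation, a constraint contributes nothing to $\tilde C$ and a group contributes a constant. Every $c^t$ and $\Delta^t$ is therefore unchanged, and Thm. 3.1 applies with $\boldsymbol\theta^0$ listing the opening states. Since the theorem holds for each run separately, these choices may depend on earlier trades.

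## 5. CONCLUSIONS

The loss bound for market making with valid linear constraints says that one function, the Bregman divergence written with the extended cost, is non-negative at the final state. The original proof was already short, and the simplification here lies in the accounting, not in a new inequality. After that accounting, the only things left to check are the definition of the conjugate and the validity of the constraints.
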